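# Regular Subgradients of Marginal Functions: The Weakest Calmness Condition and Generic Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hai, Lara, and Mordukhovich calculated the regular and singular regular subdifferentials of marginal functions under a metric qualification condition and a calmness assumption on the constraints or solutions. We first obtain their formulas in arbitrary normed spaces under a strictly weaker property, called asymptotic calmness. For marginal functions that are calm from below, this property is also necessary if exactness is to survive the addition of functions of the parameter alone. We then remove both assumptions generically for semialgebraic, or more generally definable, problems in finite dimensions, keeping only a boundedness condition. At every prescribed parameter, the regular subdifferential formula holds for almost every translation and tilt of the cost, with the constraints left unperturbed. The singular formula holds too when the marginal function is calm from below. Finally, the exceptional pairs of parameters and tilts form a set of codimension at least two, and this bound is attained.

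**Keywords:** Variational analysis, marginal functions, regular subgradients, calmness, o-minimal structures, genericity

## 1. Introduction

This paper concerns the *marginal function* and the *solution mapping*

$$\mu(x):=\inf\{\varphi(x,y)\mid y\in G(x)\},\qquad M(x):=\{y\in G(x)\mid \varphi(x,y)=\mu(x)\},\tag{1.1}$$

generated by a cost $\varphi\colon X\times Y\to(-\infty,\infty]$ and a constraint mapping $G\colon X\rightrightarrows Y$ between normed spaces. The question is when the regular and singular regular subdifferentials of $\mu$ can be recovered from the data through the sets

$$\Lambda(\bar x,y):=\bigcup_{(x^*,y^*)\in\widehat\partial\varphi(\bar x,y)}\big[x^*+\widehat D^*G(\bar x,y)(y^*)\big],\qquad 
\Lambda^\infty(\bar x,y):=\bigcup_{(x^*,y^*)\in\widehat\partial^\infty\varphi(\bar x,y)}\big[x^*+\widehat D^*G(\bar x,y)(y^*)\big].$$

Given $\bar y\in M(\bar x)$, Hai, Lara, and Mordukhovich [12, Theorems 4.1 and 4.4] proved that

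$$\widehat\partial\mu(\bar x)=\Lambda(\bar x,\bar y),\qquad \widehat\partial^\infty\mu(\bar x)=\Lambda^\infty(\bar x,\bar y)\tag{1.2}$$

under the following two assumptions.

**(A1)** Either $\varphi$ is Fréchet differentiable at $(\bar x,\bar y)$, or the sets $C=\operatorname{epi}\varphi$ and $D=\operatorname{gph}G\times\mathbb R$ satisfy $\widehat\partial d(\cdot,C\cap D)\subset a\widehat\partial d(\cdot,C)+a\widehat\partial d(\cdot,D)$ at $(\bar x,\bar y,\mu(\bar x))$ for some $a>0$.

**(A2)** One of the following holds with some $L>0$.

- **(a)** $\|y-\bar y\|\le L\|x-\bar x\|$ for all $x\ne\bar x$ near $\bar x$ and all $y\in G(x)$.
- **(b)** The estimate in (a) holds for those $y\in G(x)$ that are near $\bar y$, and
$$\text{for each }\varepsilon>0,\quad \mu(x)=\inf\{\varphi(x,y)\mid y\in G(x),\ \|y-\bar y\|<\varepsilon\}\ \text{ for all $x$ near }\bar x.\tag{H}$$
- **(c)** Near $\bar x$, the mapping $M$ has a selection $h$ on $\operatorname{dom}G$ with $\|h(x)-\bar y\|\le L\|x-\bar x\|$.

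Condition (c) comes from [18]. Convex problems need no condition like (A2); see [1], and [15] for nearly convex data. For nonconvex problems in finite dimensions, the most general equality known to us is that of Benko and Mehlitz [4], based on the fuzzy inner calmness\* of [3]. The papers [2, 16] give upper estimates for directional limiting subdifferentials. It has been known since [10] that some assumption is needed even for smooth nonlinear programs.

Genericity theorems offer another way to dispose of assumptions. Those of [5, 9] describe the solutions of a typical semialgebraic problem. For parametric problems, regularity at *almost every parameter* is obtained in [7, 14]. Under a qualification condition, [6] shows that the multiplier formula defines a conservative field, and so gives the gradient almost everywhere. These results do not calculate $\widehat\partial\mu$ at a prescribed point of nonsmoothness, which is our aim.

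The paper proceeds as follows. Section 2 collects the definitions and two lemmas.

Section 3 replaces (A2) by *asymptotic calmness* in arbitrary normed spaces. This property follows from each of (a)–(c), from convexity, and from the condition of [4], and it can hold when all of these fail. Theorem 3.4 shows in what sense it cannot be weakened.

Section 4 contains the main result, Theorem 4.3. For definable data in finite dimensions and *any prescribed* $\bar x$, the first formula in (1.2) holds for almost every tilt of the cost, with (A2) reduced to a boundedness condition that it implies. A generic translation of the cost removes (A1). The second formula holds as well if the marginal function is calm from below, and this proviso cannot be omitted.

Section 5 shows that the exceptional pairs of parameters and tilts have codimension at least two. In particular, for a scalar parameter and a generic tilt, an exact formula holds at *all* parameters simultaneously. Section 6 contains concluding remarks.

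## 2. Preliminaries and Basic Definitions

Our notation follows [17, 19]. Products carry the sum norm, and $\delta_S$ is the indicator function of $S$. The *regular normal cone* $\widehat N(\bar s;S)$ consists of all $s^*$ with $\langle s^*,s-\bar s\rangle\le o(\|s-\bar s\|)$ for $s\in S$. For a function $g$ finite at $\bar x$, the sets $\widehat\partial g(\bar x)$ and $\widehat\partial^\infty g(\bar x)$ consist of those $x^*$ for which $(x^*,-1)$, respectively $(x^*,0)$, is a regular normal to $\operatorname{epi}g$ at $(\bar x,g(\bar x))$. Further, $x^*\in\widehat D^*G(\bar x,y)(y^*)$ means that $(x^*,-y^*)\in\widehat N((\bar x,y);\operatorname{gph}G)$.

Whenever $M(\bar x)$ is used, $\mu(\bar x)$ is understood to be finite. We put

$$f:=\varphi+\delta_{\operatorname{gph}G},\qquad \bar z:=(\bar x,\mu(\bar x)).$$

The function $\mu$ is *calm from below* at $\bar x$ if $\mu(x)\ge\mu(\bar x)-\kappa\|x-\bar x\|$ near $\bar x$ for some $\kappa\ge0$. This holds whenever $\widehat\partial\mu(\bar x)\neq\emptyset$.

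In place of (A1) we use the following condition at a point $q\in\operatorname{dom}f$:

$$\widehat N((q,f(q));\operatorname{epi}f)\subset\widehat N((q,f(q));\operatorname{epi}\varphi)+\widehat N(q;\operatorname{gph}G)\times\{0\}.\tag{Q}$$

**Lemma 2.1 (reduction to the epigraph of $f$).** *Let $y\in M(\bar x)$, $q:=(\bar x,y)$, and $N_y:=\widehat N((q,f(q));\operatorname{epi}f)$.*

**(i)** *If $(u^*,\lambda)\in\widehat N(\bar z;\operatorname{epi}\mu)$, then $(u^*,0,\lambda)\in N_y$.*

**(ii)** *We have $\Lambda(\bar x,y)\subset\{u^*\mid(u^*,0,-1)\in N_y\}$ and $\Lambda^\infty(\bar x,y)\subset\{u^*\mid(u^*,0,0)\in N_y\}$, with equalities under* (Q).

**(iii)** *Condition* (Q) *is preserved when a function that is Fréchet differentiable at $q$ is added to $\varphi$. It follows from* (A1) *at $q$.*

*Proof.* Assertion (i) holds because $\operatorname{epi}f$ projects into $\operatorname{epi}\mu$. The inclusion opposite to (Q) is always true, since $\operatorname{epi}f=\operatorname{epi}\varphi\cap(\operatorname{gph}G\times\mathbb R)$. Hence (ii) follows from the definitions.

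Adding a differentiable function $\psi$ transforms the regular normal cones to both epigraphs by the linear bijection $(q^*,\lambda)\mapsto(q^*-\lambda\nabla\psi(q),\lambda)$. This map fixes all vectors with $\lambda=0$, so (Q) is preserved. As (Q) is obvious for $\varphi=0$, it holds for differentiable costs. The metric condition in (A1) gives (Q) because $\widehat N(\bar s;S)=\bigcup_{t>0}t\,\widehat\partial d(\cdot,S)(\bar s)$; see [17, Corollary 1.96]. ∎

In finite dimensions, let $T(\bar s;S)$ be the contingent cone. For $y\in M(\bar x)$ put

$$P(\bar x,y):=\big\{(u,\beta)\ \big|\ (u,h,\beta)\in T((\bar x,y,\mu(\bar x));\operatorname{epi}f)\text{ for some }h\big\}.$$

This cone is contained in $T(\bar z;\operatorname{epi}\mu)$ and is stable under increasing $\beta$. We call problem (1.1) *steep* at $\bar x$ if $(0,-1)\in P(\bar x,y)$ for some $y\in M(\bar x)$. In this case $\mu$ is not calm from below at $\bar x$. Moreover, $N_y$ is polar to the contingent cone and so contains no vector $(u^*,0,-1)$. By Lemma 2.1,

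$$(0,-1)\in P(\bar x,y)\ \Longrightarrow\ \widehat\partial\mu(\bar x)=\Lambda(\bar x,y)=\emptyset.\tag{2.1}$$

The word *definable* refers to a fixed o-minimal structure on the real field, for instance the semialgebraic sets. We use the following facts from [8].

- Sets described by first-order formulas in definable data are definable.
- Definable mappings with nonempty values have definable selections.
- Definable sets have finite decompositions into $C^1$ cells on which finitely many given definable functions are $C^1$. In particular, a definable subset of $\mathbb R^k$ is Lebesgue null exactly when its dimension is less than $k$.
- A definable set with $d$-dimensional sections over an $l$-dimensional base has dimension $d+l$.

The next lemma is a standard consequence of cell decomposition. Its point is that the ball does not depend on $\rho$.

**Lemma 2.2 (generic uniformity).** *Let $W\subset\mathbb R^k$ and $\sigma\colon W\times(0,\infty)\to(0,1]$ be definable. There is a definable set $W'$ with $\dim W'<k$ such that each $\bar w\in W\setminus W'$ admits $r>0$ with $\overline{\mathbb B}(\bar w,r)\subset W$ and*

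$$\inf\{\sigma(w,\rho)\mid w\in\overline{\mathbb B}(\bar w,r)\}>0\quad\text{for every }\rho\in(0,r].$$

*Proof.* Take a cell decomposition of $\mathbb R^{k+1}$ that partitions $W\times(0,\infty)$ into cells on which $\sigma$ is continuous. Let $W'$ be the union of the nonopen cells in the induced decomposition of $W$. Over an open cell of $W$, the lowest cell of $W\times(0,\infty)$ has the form $\{0<\rho<\xi(w)\}$, where $\xi$ is continuous and positive or $\xi\equiv\infty$. If $\bar w$ lies in this open cell and $r$ is small, that lowest cell contains $\overline{\mathbb B}(\bar w,r)\times(0,r]$. Compactness of the ball finishes the proof. ∎

## 3. Exact Calculations in Normed Spaces

Here $X$ and $Y$ are arbitrary normed spaces and $\emptyset\ne Y_0\subset M(\bar x)$. For $z\in X\times\mathbb R$ with $z\neq\bar z$, write $e(z):=(z-\bar z)/\|z-\bar z\|$. We use the elementary estimate

$$\big\|a/\|a\|-b/\|b\|\big\|\le 2\|a-b\|/\|a\|\qquad(a,b\ne0).\tag{3.1}$$

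The following notion relaxes the inner calmness properties of [3, 4]. Calm behavior is required only along some sequence with approximately the given directions, and its modulus may blow up as the approximation improves.

**Definition 3.1 (asymptotic calmness).** A sequence $z'_j=(x'_j,\alpha'_j)\to\bar z$ with $z_j'\ne\bar z$ is *calm at* $y\in M(\bar x)$ if there are $y'_j\in Y$ and $L>0$ such that $f(x'_j,y'_j)\le\alpha'_j$ and $\|y'_j-y\|\le L\|z'_j-\bar z\|$ for all $j$.

Problem (1.1) is *asymptotically calm* at $\bar x$ relative to $Y_0$ if, for every $\varepsilon>0$ and every sequence $z_k\to\bar z$ in $\operatorname{epi}\mu\setminus\{\bar z\}$, there is a sequence $(z'_j)$, calm at a point of $Y_0$, such that

$$\inf_k\|e(z'_j)-e(z_k)\|\le\varepsilon\quad\text{for all }j.\tag{3.2}$$

When $Y_0$ is not mentioned, we mean $Y_0=M(\bar x)$.

We begin with ways of verifying this property. Case (iii) is related to the finite-dimensional constant rank result of Janin [13].

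**Proposition 3.2 (criteria for asymptotic calmness).** *Each of the following implies asymptotic calmness at $\bar x$ relative to $Y_0$.*

**(i)** *For every $\varepsilon>0$ there are $L>0$ and a nonempty finite set $Y_\varepsilon\subset Y_0$ such that, for all $x$ near $\bar x$ and all real $\alpha>\mu(x)$, some $y$ satisfies*
$$f(x,y)\le\alpha+\varepsilon\|x-\bar x\|,\qquad d(y,Y_\varepsilon)\le L\|x-\bar x\|.$$

**(ii)** *Assumption* (A2) *holds at some $\bar y\in Y_0$.*

**(iii)** *Condition* (H) *holds at some $\bar y\in Y_0$, the cost is strictly differentiable at $(\bar x,\bar y)$, and $\operatorname{gph}G$ is a finite union of convex polyhedra.*

**(iv)** *The function $f$ is convex.*

*In finite dimensions, asymptotic calmness relative to $Y_0$ is equivalent to*

$$T(\bar z;\operatorname{epi}\mu)\subset\operatorname{cl}\bigcup_{y\in Y_0}P(\bar x,y).\tag{3.3}$$

*Proof.* Let $z_k=(x_k,\alpha_k)$ be as in Definition 3.1, let $r_k:=\|z_k-\bar z\|$, and let $0<\varepsilon\le1/4$. The points $\tilde z_k:=z_k+(0,2\varepsilon r_k)$ satisfy $\|\tilde z_k-\bar z\|\ge r_k/2$ and, by (3.1), $\|e(\tilde z_k)-e(z_k)\|\le4\varepsilon$.

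• *Case (i).* For large $k$, apply (i) with $\alpha=\alpha_k+\varepsilon r_k$. We get $y_k$ with $f(x_k,y_k)\le\alpha_k+2\varepsilon r_k$ and $d(y_k,Y_\varepsilon)\le 2L\|\tilde z_k-\bar z\|$. Since $Y_\varepsilon$ is finite, a subsequence of $(\tilde z_k)$ is calm at one of its points. It satisfies (3.2) with $4\varepsilon$.

• *Case (ii).* For $x$ near $\bar x$ and $\alpha>\mu(x)$, each of (a)–(c) provides $y$ with $f(x,y)<\alpha$ and $\|y-\bar y\|\le L\|x-\bar x\|$. So (i) holds.

• *Case (iii).* Let $(\bar x,\bar y)=(0,0)$. Near the origin, $\operatorname{gph}G$ is a finite union of cones $C=\{(x,y)\mid A_1x+A_2y\le0\}$, with continuous linear maps $A_1,A_2$ into $\mathbb R^l$. We claim that there is $L$ such that each $(x,y)\in C$ admits $y_1$ with

$$(x,y_1)\in C,\qquad(0,y-y_1)\in C,\qquad\|y_1\|\le L\|x\|.$$

For each closed orthant $O\subset\mathbb R^l$, fix finitely many generators $(a_i,b_i)$ of the cone $\{(a,b)\in O\times A_2Y\mid a+b\le0\}$. Using an orthant that contains $A_1x$, write $(A_1x,A_2y)=\sum t_i(a_i,b_i)$ with $t_i\ge0$. Since $\|A_1x\|_1=\sum t_i\|a_i\|_1$, the norm of $b':=\sum_{a_i\ne0}t_ib_i$ is at most a fixed multiple of $\|x\|$. The image $y_1$ of $b'$ under a fixed linear right inverse of $A_2\colon Y\to A_2Y$ proves the claim.

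For $x$ near $0$ and $\alpha>\mu(x)$, condition (H) gives $y\in G(x)$ near $0$ with $\varphi(x,y)<\alpha$. Take $y_1$ from the claim. By strict differentiability, both $\varphi(x,y_1)-\varphi(0,0)$ and $\varphi(x,y)-\varphi(0,y-y_1)$ lie within $\varepsilon\|x\|/2$ of $\langle\nabla\varphi(0,0),(x,y_1)\rangle$. As $\varphi(0,y-y_1)\ge\varphi(0,0)$, we obtain $f(x,y_1)\le\alpha+\varepsilon\|x\|$, which is (i).

• *Case (iv).* Choose $y\in Y_0$ and $y'$ with $f(x_1,y')\le\alpha_1+2\varepsilon r_1$. By convexity, $z'_j:=\bar z+(\tilde z_1-\bar z)/j$ is calm at $y$ with $y'_j:=y+(y'-y)/j$. Moreover, $e(z_j')=e(\tilde z_1)$.

In finite dimensions, the unit vectors of $T(\bar z;\operatorname{epi}\mu)$ are exactly the limits of the sequences $e(z_k)$. The unit vectors of $P(\bar x,y)$ are exactly the limits of $e(z'_j)$ along sequences calm at $y$, because the bounded quotients $(y_j'-y)/\|z_j'-\bar z\|$ have cluster points. The equivalence with (3.3) now follows from compactness of the unit sphere. ∎

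By Lemma 2.1(iii) and Proposition 3.2(ii), the next theorem with $Y_0=\{\bar y\}$ contains [12, Theorems 4.1 and 4.4].

**Theorem 3.3 (exact formulas under asymptotic calmness).** *Let* (1.1) *be asymptotically calm at $\bar x$ relative to $Y_0$. Then*

$$\widehat N(\bar z;\operatorname{epi}\mu)=\bigcap_{y\in Y_0}\{(u^*,\lambda)\mid(u^*,0,\lambda)\in N_y\}.\tag{3.4}$$

*If also* (Q) *holds at $(\bar x,y)$ for all $y\in Y_0$, then*

$$\widehat\partial\mu(\bar x)=\bigcap_{y\in Y_0}\Lambda(\bar x,y),\qquad\widehat\partial^\infty\mu(\bar x)=\bigcap_{y\in Y_0}\Lambda^\infty(\bar x,y).\tag{3.5}$$

*Proof.* By Lemma 2.1, it suffices to prove "$\supset$" in (3.4). Suppose that $z^*=(u^*,\lambda)$ belongs to the right-hand side but not to the left. Then there are $\gamma>0$ and $z_k\to\bar z$ in $\operatorname{epi}\mu\setminus\{\bar z\}$ with $\langle z^*,e(z_k)\rangle\ge2\gamma$ for all $k$. Definition 3.1 with $\varepsilon=\gamma/\|z^*\|$ gives a sequence, calm at some $y\in Y_0$, for which

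$$\langle z^*,z'_j-\bar z\rangle\ge\gamma\|z'_j-\bar z\|\ge\frac{\gamma}{1+L}\big(\|z'_j-\bar z\|+\|y'_j-y\|\big).$$

This contradicts $(u^*,0,\lambda)\in N_y$. ∎

Adding a function $\theta(x)$ to the cost changes neither $G$, nor $M$, nor (H). Thus any hypothesis on these objects, such as (A2), is inherited by all the costs $\varphi+\theta$. The following converse, in the spirit of Gould and Tolle [11], shows that asymptotic calmness is the least such a hypothesis must provide when $\mu$ is calm from below.

**Theorem 3.4 (necessity of asymptotic calmness).** *Let $\mu$ be calm from below at $\bar x$. Then* (1.1) *is asymptotically calm at $\bar x$ relative to $Y_0$ if and only if*

$$\widehat\partial(\mu+\theta)(\bar x)=\bigcap_{y\in Y_0}\{u^*\mid(u^*,0)\in\widehat\partial(f+\theta)(\bar x,y)\}\tag{3.6}$$

*for every Lipschitz function $\theta\colon X\to\mathbb R$ such that $\theta(\bar x+\cdot)$ is positively homogeneous.*

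*Proof.* Assume that $\bar z=0$. The map $(x,\alpha)\mapsto(x,\alpha+\theta(x))$ is a positively homogeneous bi-Lipschitz bijection. It takes $\operatorname{epi}\mu$ onto $\operatorname{epi}(\mu+\theta)$ and calm sequences to calm sequences. By (3.1), it induces a Lipschitz map on directions. Hence asymptotic calmness passes to $f+\theta$, and (3.4) gives (3.6).

Conversely, suppose that Definition 3.1 fails for some $\varepsilon$ and $z_k=(x_k,\alpha_k)$. It then fails for all subsequences too. The sequence $(0,1/j)$ is calm, so $\|e(z_k)-(0,1)\|>\varepsilon$ for all $k$, which yields $\alpha_k\le2\|x_k\|/\varepsilon$. Also, $\alpha_k\ge-\kappa\|x_k\|$ for large $k$. Put $\eta:=\varepsilon/6$. After passing to a subsequence, we have

$$x_k\ne0,\qquad b_k:=\alpha_k/\|x_k\|\to b\in\mathbb R,\qquad |b_k-b|\le\eta.$$

Define $a_k:=x_k/\|x_k\|$, $K:=(\kappa+|b|+\eta)/\eta$, and

$$\omega(x):=\inf_k\big\|x-\|x\|a_k\big\|,\qquad\theta(x):=K\omega(x)-(b+\eta)\|x\|.$$

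This $\theta$ is Lipschitz and positively homogeneous. Since $(\mu+\theta)(x_k)\le(b_k-b-\eta)\|x_k\|$, we have $0\notin\widehat\partial(\mu+\theta)(0)$. If (3.6) holds, then $(0,0)\notin\widehat\partial(f+\theta)(0,y)$ for some $y\in Y_0$. So there are $\gamma>0$ and $(x'_j,y'_j)\to(0,y)$ with

$$f(x'_j,y'_j)+K\omega(x'_j)+\gamma\|y'_j-y\|<(b+\eta)\|x'_j\|=:\alpha'_j.$$

Discarding finitely many terms, we have $f(x'_j,y'_j)\ge-\kappa\|x'_j\|$, and therefore

$$K\omega(x'_j)+\gamma\|y'_j-y\|<K\eta\|x'_j\|.$$

It follows that $x'_j\ne0$ and that $z'_j:=(x'_j,\alpha'_j)$ is calm at $y$. It also follows that each $j$ admits $k$ with $\|x'_j/\|x'_j\|-a_k\|<\eta$. For this $k$, the vectors $z'_j/\|x'_j\|$ and $z_k/\|x_k\|$ have norm at least $1$ and differ by at most $3\eta$. By (3.1), inequality (3.2) holds, a contradiction. ∎

In the finite-dimensional setting of [4, Theorem 3.1], fuzzy inner calmness\* of the mapping $(x,\alpha)\mapsto\{y\mid f(x,y)\le\alpha\}$ with domain $\operatorname{epi}\mu$ gives (3.3) for $Y_0=M(\bar x)$ *without the closure*. Thus it implies asymptotic calmness. The converse is false.

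**Example 3.5 (beyond the known calmness conditions).** Let $X=Y=\mathbb R$ and $G\equiv\mathbb R$, and take the nonconvex cost

$$\varphi(x,y)=\sqrt{x^2+y^2}-y+y^2-x^2.$$

Then $M(0)=\{0\}$, $\mu(x)\ge-x^2$, and $\varphi(x,L|x|)\le|x|/(2L)+L^2x^2-x^2$ for all $L>0$. Hence $\mu(x)=o(|x|)$, and Proposition 3.2(i) applies with $L=1/\varepsilon$. So both formulas (1.2) hold at the origin.

However, $(1,0)$ belongs to $T(0;\operatorname{epi}\mu)$ but not to $P(0,0)$, since $\sqrt{1+h^2}>h$ for all $h$. This rules out (c) and fuzzy inner calmness\*. Conditions (a) and (b) clearly fail.

## 4. Generic Calculations without Calmness and Qualification Conditions

From now on, $X=\mathbb R^n$ and $Y=\mathbb R^m$ are Euclidean. A subscript $v$ marks the objects built from $G$ and the *tilted cost* $\varphi(x,y)-\langle v,y\rangle$. Of (A2) we keep only the following consequence:

$$\text{there is a bounded set }S\subset Y\text{ with }\ \mu(x)=\inf_{y\in S}f(x,y)\ \text{ for all $x$ near }\bar x.\tag{B}$$

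It holds for every tilt if $G$ is locally bounded.

The first lemma deals with (Q). It is akin to the generic qualification results of [9], but concerns regular normals to possibly irregular sets.

**Lemma 4.1 (generic intersection rule).** *Let $\varphi$ and $G$ be definable. There is a definable set $\Pi\subset\mathbb R^{n+m}$ with $\dim\Pi<n+m$ such that, for $p\notin\Pi$, the data $\varphi(\cdot+p)$ and $G$ satisfy* (Q) *at every point of $\operatorname{gph}G$ where the cost is finite.*

*Proof.* Let $E:=\{(p,q,\alpha)\mid(q+p,\alpha)\in\operatorname{epi}\varphi,\ q\in\operatorname{gph}G\}$, and let $E_p$ be its section at $p$. Let $\Pi$ consist of all $p$ for which there are $s\in E_p$ and $\zeta\in\widehat N(s;E_p)$ such that no $p^*$ satisfies $(p^*,\zeta)\in\widehat N((p,s);E)$. This set is definable.

Suppose that $\dim\Pi=n+m$. Then such $s(p)$ and $\zeta(p)$ can be chosen definable and $C^1$ on a nonempty open definable set $W\subset\Pi$. Let $\sigma(p,\rho)$ be the largest $\sigma\in(0,1]$ such that

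$$\langle\zeta(p),s-s(p)\rangle\le\rho\|s-s(p)\|\quad\text{whenever }s\in E_p,\ \|s-s(p)\|<\sigma.$$

Take $\bar p\in W\setminus W'$ as in Lemma 2.2, and put $\Delta:=\|p-\bar p\|+\|s-s(\bar p)\|$. For $(p,s)\in E$ with $\Delta\to0$, we have $\|s-s(p)\|=O(\Delta)$. Lemma 2.2 then gives $\langle\zeta(p),s-s(p)\rangle\le o(\Delta)$, and so

$$\big\langle\zeta(\bar p),\,s-s(\bar p)-\nabla s(\bar p)(p-\bar p)\big\rangle\le o(\Delta).$$

Thus $(-\nabla s(\bar p)^*\zeta(\bar p),\zeta(\bar p))$ is a regular normal to $E$ at $(\bar p,s(\bar p))$, contrary to the choice of $\zeta(\bar p)$. Hence $\dim\Pi<n+m$.

For $p\notin\Pi$, every $(q^*,\lambda)\in\widehat N((q,\alpha);E_p)$ extends to a regular normal $(p^*,q^*,\lambda)$ to $E$. In the variables $((q+p,\alpha),q)$, the set $E$ is $\operatorname{epi}\varphi\times\operatorname{gph}G$. Therefore $(p^*,\lambda)\in\widehat N((q+p,\alpha);\operatorname{epi}\varphi)$ and $q^*-p^*\in\widehat N(q;\operatorname{gph}G)$, which gives (Q). ∎

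The second lemma is the key step. A first-order expansion at $(\bar x,\bar y)$ has an error $o(\|y-\bar y\|)$, which need not be $o(\|x-\bar x\|)$ without calmness. We expand instead at the solution of a nearby tilted problem, chosen so that the change of tilt absorbs the error. This choice is the dual form of the Pasch–Hausdorff regularization [19, Example 9.11].

**Lemma 4.2 (comparison with the unperturbed problem).** *Let $F\colon\mathbb R^n\times\mathbb R^m\to(-\infty,\infty]$ be definable, and let $F(0,\cdot)$ be lower semicontinuous with nonempty bounded domain. Put $F_w(x,y):=F(x,y)-\langle w,y\rangle$. There is a countable union $\Sigma_F$ of definable sets of dimension less than $m$ such that the following holds for all $\bar w\notin\Sigma_F$.*

*The function $F_{\bar w}(0,\cdot)$ has a unique minimizer $\bar y$. Let $P_{\bar w}$ be the cone $P(0,\bar y)$ built from $F_{\bar w}$ in place of $f$. If $(0,-1)\notin P_{\bar w}$ and $(\bar u,\bar\beta)\notin\operatorname{cl}P_{\bar w}$, then there are $c>\bar\beta$, $\rho,\bar\sigma>0$, and a neighborhood $U$ of $\bar u$ such that each $y$ with $\|y-\bar y\|<\bar\sigma$ admits $y'$ with $\|y-y'\|\le\|y-\bar y\|$ and*

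$$F_{\bar w}(tu,y)\ge F_{\bar w}(0,y')+ct+\rho\|y-y'\|\quad\text{for all }u\in U,\ 0<t<\bar\sigma.\tag{4.1}$$

*Proof.* The function $g(w):=-\min_yF_w(0,y)$ is finite, convex, and definable. It is $C^1$ on an open definable set $V$ whose complement has dimension less than $m$. Minimizers of $F_w(0,\cdot)$ are subgradients of $g$ at $w$. So for $w\in V$ the only minimizer is $y_w:=\nabla g(w)$.

For a closed ball $U\subset\mathbb R^n$ with rational center and radius, and for a rational $c$, consider the definable set

$$W_{U,c}:=\{w\in V\mid(0,-1)\notin P_w,\ (U\times\{c\})\cap P_w=\emptyset\}.$$

We claim that for $w\in W_{U,c}$ and $\rho>0$ there is $\sigma\in(0,1]$ with

$$F_w(tu,y)\ge F_w(0,y_w)+ct-\rho\|y-y_w\|\quad\text{if }u\in U,\ 0<t<\sigma,\ \|y-y_w\|<\sigma.\tag{4.2}$$

Otherwise the inequality fails along sequences $t_k\downarrow0$, $u_k\to u\in U$, and $y_k\to y_w$. We may assume that

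$$\frac{(t_k,\;y_k-y_w)}{t_k+\|y_k-y_w\|}\to(\tau,h).$$

Then $(\tau u,\,c\tau-\rho\|h\|)\in P_w$. If $\tau=0$, this gives $(0,-1)\in P_w$. If $\tau>0$, it gives $(u,c)\in P_w$. Both are excluded, so the claim holds.

The largest admissible $\sigma$ in (4.2) is a definable function $\sigma(w,\rho)$. Let $W'_{U,c}$ be the corresponding set from Lemma 2.2, and put

$$\Sigma_F:=(\mathbb R^m\setminus V)\cup\bigcup_{U,c}W'_{U,c}.$$

Now take $\bar w$ and $(\bar u,\bar\beta)$ as in the statement. Choose rational $U$ and $c$ with $\bar u\in\operatorname{int}U$, $c>\bar\beta$, and $\bar w\in W_{U,c}$. Let $r$ be given by Lemma 2.2 at $\bar w$, and put $\rho:=r/2$. Then (4.2) holds with one $\bar\sigma>0$ for all $w\in\overline{\mathbb B}(\bar w,2\rho)$.

Given $y$ with $\|y-\bar y\|<\bar\sigma$, let $w$ maximize $\langle\cdot,y\rangle-g$ over this ball, and put $y':=y_w$. The first-order optimality condition reads

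$$\langle w-\bar w,\,y-y'\rangle=2\rho\|y-y'\|.\tag{4.3}$$

Monotonicity of $\nabla g$ gives $\langle w-\bar w,y'-\bar y\rangle\ge0$. Consequently,

$$2\rho\|y-y'\|\le\langle w-\bar w,y-\bar y\rangle\le2\rho\|y-\bar y\|.$$

In particular, (4.2) applies to this $w$ and $y$. Since

$$F_{\bar w}(tu,y)-F_{\bar w}(0,y')=F_w(tu,y)-F_w(0,y')+\langle w-\bar w,y-y'\rangle,$$

combining (4.2) and (4.3) yields (4.1). ∎

We can now prove the main result. It requires no convexity, no Lipschitz continuity, and no constraint qualification for $G$. The smooth part of the cost need not be definable.

**Theorem 4.3 (exact formulas at a prescribed parameter).** *Let $G$ be definable with closed graph. Let $\varphi=\varphi^\circ+\psi$, where $\varphi^\circ$ is definable and lower semicontinuous, and $\psi$ is differentiable with locally Lipschitz gradient. Fix any $\bar x\in\mathbb R^n$. For almost every $v\in\mathbb R^m$, assertions* (i) *and* (ii) *hold whenever $\bar y\in M_v(\bar x)$ and the tilted problem satisfies* (B).

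**(i)** *We have $M_v(\bar x)=\{\bar y\}$, and the tilted problem is steep or asymptotically calm at $\bar x$.*

**(ii)** *If* (Q) *holds at $(\bar x,\bar y)$, then*
$$\widehat\partial\mu_v(\bar x)=\Lambda_v(\bar x,\bar y).\tag{4.4}$$
*If in addition $\mu_v$ is calm from below at $\bar x$, in particular if $\Lambda_v(\bar x,\bar y)\ne\emptyset$, then*
$$\widehat\partial^\infty\mu_v(\bar x)=\Lambda^\infty_v(\bar x,\bar y).\tag{4.5}$$

*Condition* (Q) *can be omitted if $\varphi$ is differentiable. It can also be omitted if $\varphi$ is replaced by $\varphi(\cdot+p)$, for any $p$ outside a definable set of dimension less than $n+m$ that does not depend on $\bar x$.*

*Proof.* Let $\bar x=0$ and $f^\circ:=\varphi^\circ+\delta_{\operatorname{gph}G}$. We may assume that $\operatorname{dom}f^\circ(0,\cdot)\ne\emptyset$.

• *The exceptional tilts.* The set $M_v(0)$ lies in the subdifferential of the convex function $v\mapsto-\mu_v(0)$. Hence it has at most one point for almost all $v$, and we discard the other $v$.

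For each $R\in\mathbb N$ and each closed rational ball $K$ meeting $\operatorname{dom}f^\circ(0,\cdot)$, Lemma 4.2 applies to

$$F(x,y):=f^\circ(x,y)+R\|y\|^2+\delta_K(y).$$

Consider the pairs $(w,y)$ such that $w\in\Sigma_F$ and $y$ is the unique minimizer of $F_w(0,\cdot)$. They form a countable union of graphs of definable functions over sets of dimension less than $m$, and hence a countable union of $C^1$ manifolds of dimension less than $m$. Their image under the locally Lipschitz map

$$(w,y)\mapsto w-2Ry+\nabla_y\psi(0,y)$$

is therefore null in $\mathbb R^m$. We discard these countably many images as well.

• *Reduction to Lemma 4.2.* Let $v$ be a remaining tilt for which (B) holds and $M_v(0)=\{\bar y\}$. Choose $K$ with $\bar y\in\operatorname{int}K$, and choose $R$ so that $\psi(0,\cdot)-R\|\cdot\|^2$ is strictly concave on $K$. Put

$$\bar w:=v+2R\bar y-\nabla_y\psi(0,\bar y),\qquad\chi(x,y):=\psi(x,y)-R\|y\|^2+\langle\bar w-v,y\rangle.$$

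Then $f_v=F_{\bar w}+\chi$ on $\mathbb R^n\times K$, and $\nabla_y\chi(0,\bar y)=0$. The point $\bar y$ is the unique maximizer of $\chi(0,\cdot)$ on $K$, and so it is the unique minimizer of $F_{\bar w}(0,\cdot)$. Since $v$ was not discarded, $\bar w\notin\Sigma_F$.

Subtracting a linear function of $x$ from $\psi$ applies the same shear to both sides of (3.3) and fixes $(0,-1)$. So in proving (i) we may assume that $\nabla\chi(0,\bar y)=0$. The epigraphs of $f_v$ and $F_{\bar w}$ then have the same contingent cone at their points over $(0,\bar y)$ on the graphs. Thus $P_v(0,\bar y)=P_{\bar w}$.

• *Proof of (i).* Suppose that the tilted problem is neither steep nor asymptotically calm. By (3.3), there is

$$(\bar u,\bar\beta)\in T((0,\mu_v(0));\operatorname{epi}\mu_v)\setminus\operatorname{cl}P_{\bar w}.$$

Choose $t_k\downarrow0$ and $(u_k,\beta_k)\to(\bar u,\bar\beta)$ with $\mu_v(t_ku_k)<\mu_v(0)+t_k\beta_k$. By (B), there is a bounded sequence $(y_k)$ with $f_v(t_ku_k,y_k)<\mu_v(0)+t_k\beta_k$ for large $k$. Lower semicontinuity puts all its cluster points in $M_v(0)$, so $y_k\to\bar y$.

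Take $c$, $\rho$, and the points $y'_k$ associated with $y_k$ by Lemma 4.2. Then $y'_k\to\bar y$, and the mean value theorem gives

$$|\chi(t_ku_k,y_k)-\chi(0,y'_k)|\le\varepsilon_k(t_k+\|y_k-y'_k\|)\quad\text{with }\varepsilon_k\to0.$$

By (4.1), for large $k$,

$$\begin{aligned}\mu_v(0)+t_k\beta_k&>f_v(0,y'_k)+(c-\varepsilon_k)t_k+(\rho-\varepsilon_k)\|y_k-y'_k\|\\&\ge\mu_v(0)+(c-\varepsilon_k)t_k.\end{aligned}$$

Hence $\bar\beta\ge c$, a contradiction.

• *The remaining assertions.* By Lemma 2.1(iii), condition (Q) is unaffected by tilts and by $\psi$. If the tilted problem is steep, then (2.1) gives (4.4), and $\mu_v$ is not calm from below. Otherwise, (i) and Theorem 3.3 give both (4.4) and (4.5). The last two statements follow from Lemma 2.1(iii) and from Lemma 4.1 applied to $\varphi^\circ$. ∎

For nonlinear programs, this yields the multiplier description of subgradients that is familiar from the convex case.

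**Corollary 4.4 (every multiplier gives a regular subgradient).** *Let $\varphi$ have a locally Lipschitz gradient. Let $G(x)=\{y\mid g_i(x,y)\le0,\ i=1,\dots,l\}$ be locally bounded, with definable $C^1$ functions $g_i$. Fix $\bar x$. For almost every $v$ and for $\bar y\in M_v(\bar x)$,*

$$\widehat\partial\mu_v(\bar x)\supset\Big\{\nabla_x\varphi+\sum_i\lambda_i\nabla_xg_i\ \Big|\ \nabla_y\varphi+\sum_i\lambda_i\nabla_yg_i=v,\ \lambda_i\ge0,\ \lambda_ig_i=0\Big\},$$

*where all functions are evaluated at $(\bar x,\bar y)$. Equality holds under the Mangasarian–Fromovitz constraint qualification.*

*Proof.* The cone generated by the active gradients lies in $\widehat N((\bar x,\bar y);\operatorname{gph}G)$, and equals it under the constraint qualification [19, Theorem 6.14]. Now apply (4.4). ∎

The next two examples show that the remaining hypotheses of Theorem 4.3 are needed. In both, $n=m=1$ and $\bar x=0$.

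**Example 4.5 (calmness from below, boundedness, and translation).**

**(i)** Let $\varphi=0$ and $\operatorname{gph}G=\{(x,\sqrt x)\mid x\ge0\}$, so that $\mu_v(x)=-v\sqrt x$ for $x\ge0$. Assumption (A2) fails for every tilt. For $v<0$, both (4.4) and (4.5) read $\mathbb R=\mathbb R$. For $v>0$ the problem is steep and (4.4) holds, but $\widehat\partial^\infty\mu_v(0)=(-\infty,0]$ while $\Lambda_v^\infty(0,0)=\mathbb R$.

**(ii)** Let $\varphi=0$ and $G(x)=\{y\mid y(xy-1)=0\}$. For $v\ne0$, condition (B) fails, $\widehat\partial\mu_v(0)=\emptyset$, and $\Lambda_v(0,0)=\{0\}$.

**(iii)** Let $\varphi(x,y)=-|x|$ and $\operatorname{gph}G=\{(0,0)\}$. Then $\widehat\partial\mu_v(0)=\mathbb R$ and $\Lambda_v(0,0)=\emptyset$ for all $v$. So tilting alone does not remove (Q).

**Example 4.6 (Lipschitz continuity cannot replace definability).** Let $G\equiv[-1,1]$, $t_k:=8^{-k}$, and $A_k:=4^{-k}\mathbb Z$. Consider the locally Lipschitz cost

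$$\varphi(x,y):=\tfrac12y^2-b(x,y),\qquad b(x,y):=\sup_{k\ge1}\max\big\{0,\ \tfrac12t_k-|x-t_k|-d(y,A_k)\big\}.$$

Let $|v|<1$. Since $b(0,\cdot)=0$, we have $M_v(0)=\{v\}$. Testing with a point of $A_k$ nearest to $v$ gives $\mu_v(t_k)-\mu_v(0)\le16^{-k}-t_k/2$. Hence $0\notin\widehat\partial\mu_v(0)$.

The set of $v\in(-1,1)$ with $d(v,A_k)<kt_k$ has measure $O(k2^{-k})$. By the Borel–Cantelli lemma, almost every $v$ satisfies $d(v,A_k)\ge kt_k$ for all large $k$. Fix such a $v$. If the $k$th term of $b(x,y)$ is positive, then $x>t_k/2$, so $k\to\infty$ as $x\to0$. For large $k$ we also get $|y-v|\ge(k-\frac12)t_k$, so this term is at most $|y-v|/(2k-1)$. Thus $b$ is differentiable at $(0,v)$ with zero gradient.

It follows that (Q) holds and $\Lambda_v(0,v)=\{0\}$. So (4.4) fails for almost every $v\in(-1,1)$.

## 5. Dimension of the Exceptional Set

The exceptional tilts in Theorem 4.3 depend on $\bar x$. For definable data, that theorem bounds the codimension of the exceptional pairs $(x,v)$ from below by one. This leaves room for failure along entire hypersurfaces on which the marginal function has a kink or solutions lose calmness. We now exclude such failure. Since solutions can be nonunique on hypersurfaces, the formula takes the form (3.5).

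**Theorem 5.1 (exactness outside codimension two).** *Let $\varphi$ be definable and lower semicontinuous, and let $G$ be definable, locally bounded, and of closed graph. Let $Z$ be the set of pairs $(x,v)$ with $\mu_v(x)<\infty$ for which the tilted problem is neither steep nor asymptotically calm at $x$. Then $Z$ is definable and*

$$\dim Z\le n+m-2.$$

*Suppose also that* (Q) *holds on $\operatorname{dom}f$, as it does for differentiable or generically translated costs. Then*

$$\widehat\partial\mu_v(x)=\bigcap_{y\in M_v(x)}\Lambda_v(x,y)\quad\text{whenever }\mu_v(x)<\infty\text{ and }(x,v)\notin Z.\tag{5.1}$$

*The singular counterpart holds at those of these pairs where $\mu_v$ is calm from below at $x$.*

*Proof.* If $\mu_v(x)<\infty$, then $M_v(x)$ is nonempty and compact. The set $Z$ is definable by (3.3). The formulas follow from Theorem 3.3 and (2.1), so only the dimension bound needs proof.

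By Theorem 4.3(i), each section $\{v\mid(x,v)\in Z\}$ is null. Hence $\dim Z\le n+m-1$. Suppose that equality holds, and take a $C^1$ cell of this dimension in $Z$, with coordinates ordered as $(x,v)$. Exactly one coordinate of the cell is a function of the preceding ones. It is not a coordinate of $x$, since otherwise some section at fixed $x$ would be open and nonempty. So the cell is a $C^1$ graph

$$v_i=\xi(x,v'),\qquad(x,v')\in O,$$

where $v'$ collects the other coordinates of $v$, and $O$ is open and definable.

Along this graph, choose definable selections $y^-(x,v')$ and $y^+(x,v')$ of $M_v(x)$ that minimize and maximize the coordinate $y_i$, respectively. Shrink $O$ so that $y^\pm$ and $f(x,y^\pm(x,v'))$ are $C^1$ on it. Fix a point $(\bar x,\bar v)$ of the graph, freeze $v'=\bar v'$, and omit it from the notation. Put

$$s(x):=\xi(x)-\bar v_i=O(\|x-\bar x\|).$$

For $x$ near $\bar x$, the points $y^\pm(x)$ minimize $f_{\bar v}(x,y)-s(x)y_i$ over $y$. Comparing them with any $y(x)\in M_{\bar v}(x)$ gives

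$$f_{\bar v}(x,y^\pm(x))\le\mu_{\bar v}(x)+s(x)\big(y^\pm_i(x)-y_i(x)\big).\tag{5.2}$$

As $x\to\bar x$, we have $\mu_{\bar v}(x)\le f_{\bar v}(x,y^+(x))\to\mu_{\bar v}(\bar x)$. The points $y(x)$ stay bounded, and by lower semicontinuity all their cluster points lie in $M_{\bar v}(\bar x)$. The extremality of $y^\pm(\bar x)$ and the continuity of $y^\pm$ now yield

$$y^-_i(x)-o(1)\le y_i(x)\le y^+_i(x)+o(1).$$

In (5.2), use $y^-$ when $s(x)\ge0$ and $y^+$ when $s(x)<0$. The last term is then at most $o(\|x-\bar x\|)$. Since $y^\pm$ are Lipschitz near $\bar x$, Proposition 3.2(i) applies with $Y_\varepsilon=\{y^-(\bar x),y^+(\bar x)\}$. So the tilted problem is asymptotically calm at $\bar x$, contradicting $(\bar x,\bar v)\in Z$. ∎

The classical regularity conditions of nonlinear programming cannot in general be secured at all parameters by small perturbations [14]. For a scalar parameter, the exact formula can.

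**Corollary 5.2 (one tilt for all parameters).** *Under all the assumptions of Theorem 5.1, there is a definable set of tilts of dimension less than $m$ outside which the equality in* (5.1) *fails only on a set of parameters of dimension at most $n-2$. If $n=1$, then for such tilts it holds at every $x\in\operatorname{dom}\mu_v$.*

*Proof.* The set of $v$ for which $\{x\mid(x,v)\in Z\}$ has dimension at least $n-1$ is definable. If it had dimension $m$, then $\dim Z\ge n+m-1$, contrary to Theorem 5.1. ∎

**Example 5.3 (sharpness of the codimension).** Let $m=1$ and $G\equiv[-1,1]$.

**(i)** Codimension two is attained. In a variant of the example of Gauvin and Tolle [10], take $n=2$ and

$$\varphi(x,y)=\max\{y^2-x_1,\,-y^2\}+x_2y.$$

For any $v$ and $\bar x=(0,v)$, we have $M_v(\bar x)=\{0\}$ and $\Lambda_v(\bar x,0)=[-1,0]\times\{0\}$. Condition (Q) holds at $(\bar x,0)$ because the constraint is inactive. But $\mu_v(x_1,v)=-x_1/2$ for small $x_1\ge0$, so $0\notin\widehat\partial\mu_v(\bar x)$. Thus the formula fails on a line, whose dimension is $n+m-2$, and every tilt has an exceptional parameter.

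**(ii)** Theorem 5.1 cannot be obtained by verifying (A2). For $n=1$ and $\varphi(x,y)=y^4/4-xy$, we have $M_v(x)=\{(x+v)^{1/3}\}$ when $|x+v|\le1$. So (A2) fails on the whole line $x+v=0$, which has codimension one.

## 6. Conclusions

The exact formulas of [12] hold in arbitrary normed spaces under asymptotic calmness, which is the weakest assumption of its kind in the sense of Theorem 3.4. For definable problems satisfying (B), the regular subdifferential formula needs neither calmness nor a qualification condition once the cost is generically translated and tilted. The parameter may be prescribed, and the constraints are never perturbed. For definable costs and locally bounded constraints, the exceptional pairs of parameters and tilts have codimension at least two.

The genericity results are finite-dimensional, and Example 4.6 shows that they require more structure than Lipschitz continuity. We leave open which infinite-dimensional classes of problems admit analogous theorems.
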